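# How Long Can Irrelevant Information Spoil a Probability Estimate?

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent wishes to estimate the probability of an event in one of $k$ situations, and may pool data from other situations in which the probability is the same. Grove and Koller showed that a test can decide whether to pool all the data or none, at no asymptotic cost, when the probabilities are fixed. We prove a finite-sample guarantee that holds for all probabilities, measured against an agent who knows exactly which situations to pool. Suppose that data arrive in fixed proportions, with a fraction $2^{-L}$ from the situation of interest. Our procedure matches the informed agent, to any given tolerance, except during $O(\sqrt k+L\log k)$ doublings of the sample size. No separation between unequal probabilities is assumed. For $k\ge3$ and $L$ above a constant, no procedure has a bound of smaller order. We also weaken Grove and Koller's condition on sample sizes to one that is necessary and sufficient.

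## 1 INTRODUCTION

This paper is about how much an agent loses by not knowing which of its observations are relevant. As an example, take an agent that books railway journeys and needs the probability that Tuesday's train will be late. It has records for every day of the week. If the day makes no difference, it should use them all. If only Wednesday and Thursday resemble Tuesday, it should use three days' records. It has to discover which case it is in from the records themselves.

[Grove and Koller, 1991] proposed testing whether all days are alike, and then pooling everything or nothing. Their Theorems 3.1 and 3.2 say that, in the limit, the estimate has the variance it would have had if the answer had been known. This leaves two difficulties. First, nothing is gained when only some of the days are alike. Second, the limit is taken with the probabilities fixed. If Friday differs very slightly from Tuesday, there will be a period when the difference is large enough to bias the estimate but too small to detect reliably. That period can come arbitrarily late.

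No procedure can be efficient for all probabilities at all sample sizes. We show, however, that the *total length* of the inefficient periods, on a logarithmic scale, has a bound that does not depend on the probabilities. We also find the best possible order of this bound.

Section 2 gives the model, and Section 3 the procedure and the theorems. Proofs are in Section 4, and earlier work is discussed in Section 5.

## 2 THE UNDERLYING MODEL

### 2.1 CLASSES AND THE BENCHMARK

There are $k\ge2$ *classes* of situations. Class $i$ supplies $N_i$ observations, in each of which the event occurs with probability $p_i$. All observations are independent. The vector $\mathbf p\in[0,1]^k$ is unknown, and the agent wants $p_1$. For a set $S$ of classes let $N(S)=\sum_{i\in S}N_i$, and write

$$N=\sum_iN_i,\qquad L=\log\frac N{N_1},\qquad \delta_i=|p_i-p_1|,\qquad N_*=\sum_{i:\,\delta_i=0}N_i,\qquad \sigma^2=p_1(1-p_1).$$

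Throughout, $\log$ is to base 2 and $\ln$ is the natural logarithm.

The *risk* of an estimate $T$ is $\rho=E(T-p_1)^2$, which accounts for both bias and variance. An agent who is told which classes have $p_i=p_1$ can pool exactly those, and has risk $\sigma^2/N_*$. We call $T$ *$\varepsilon$-efficient* at $\mathbf p$ if

$$N_*\,\rho\le\sigma^2+\varepsilon .$$

Grove and Koller's asymptotic variance is $\sigma^2/N$ when all the $p_i$ are equal, and $\sigma^2/N_1$ otherwise. Our benchmark is never larger, and is smaller whenever some but not all of the other classes agree with class 1.

### 2.2 DATA COLLECTION

To follow the agent over time, we fix a *design*, that is, positive integers $a_1,\dots,a_k$. After $n$ rounds the counts are $N_i=a_in$, so $L$ does not depend on $n$. An *octave* is a set of rounds $\{n:2^l\le n<2^{l+1}\}$, for an integer $l\ge0$. A procedure *loses* an octave at $\mathbf p$ if it fails to be $\varepsilon$-efficient at even one $n$ in that octave.

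## 3 THE ESTIMATION PROBLEM

Our procedure uses a small pilot sample to locate the classes near class 1. It starts with a wide window, and repeatedly recenters it by a vote and halves it. Each class's vote is capped, so that one very large class cannot outvote many others that are already measured well enough.

Fix $0<\varepsilon\le1$ and set

$$\gamma=\frac{\varepsilon}{24},\qquad R=4k+4\ln\frac{N}{\gamma^3N_1},\qquad H=\frac R{\gamma^2}.$$

For each *level* $j=0,1,\dots,\lfloor L/2\rfloor+1$ define

$$W_j=4^jN_1,\qquad x_j=\sqrt{H/W_j},\qquad v_j(i)=\min\{N_i/W_j,\,1\}.$$

We call $v_j(S)=\sum_{i\in S}v_j(i)$ the *weight* of $S$. If some $N_i<1/\gamma$, the procedure returns the observed frequency in class 1. Otherwise it does the following.

1. Let $q_i$ be the frequency of the event among the first $M_i=\lceil\gamma N_i\rceil$ observations of class $i$ (the pilot sample). Let $r_i$ be its frequency among the rest.
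2. Start at level $0$ with $u_0=q_1$. At level $j$ let $S_j=\{i:|q_i-u_j|\le6x_j\}$. If $v_j(S_j)<1$, stop and put $S=S_j$. Otherwise let $u_{j+1}$ be the smallest $v_j$-weighted median of the $q_i$, $i\in S_j$, and go to level $j+1$.
3. Let $T_0=\sum_{i\in S}N_ir_i/N(S)$, or $T_0=q_1$ if $S$ is empty. Return the point $T$ of $[q_1-x_0,\,q_1+x_0]$ nearest to $T_0$.

Step 2 never stops at level 0, since $v_0(1)=1$. It stops by the last level, where $W_j>N$.

The main result is the following pair of theorems.

**Theorem 3.1:** *For each $\varepsilon\in(0,1]$ there is a constant $C_\varepsilon$ such that, for every $k\ge2$, every design and every $\mathbf p\in[0,1]^k$, the procedure loses at most*
$$C_\varepsilon\,(\sqrt k+L\log k)$$
*octaves in total.*

**Theorem 3.2:** *For each $\lambda\ge1$ there are $c>0$ and $L_0$ with the following property. For all $k\ge3$ and $\bar L\ge L_0$ there is a design with $L\le\bar L$ on which every procedure, at some fixed $\mathbf p\in(\frac14,\frac34)^k$, has $N_*\rho>\lambda$ somewhere in each of at least*
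$$c\,(\sqrt k+\bar L\log k)$$
*octaves. For $k$ large enough in terms of $\lambda$, the bound $c\sqrt k$ also holds for the design with equal counts.*

Thus the order in Theorem 3.1 cannot be improved, even by accepting a large constant multiple of the benchmark. With equal counts we have $L=\log k$, and the optimal number of lost octaves has order $\sqrt k$.

Grove and Koller allow counts that are not proportional, provided that every $N_i\ge N^c$ for some $c>0$. Our procedure covers this setting too, under the weakest possible condition.

**Theorem 3.3:** *Fix $k$, and take any sequence of counts with $N_1\ge1$ and $N\to\infty$.*

*(a) Suppose $N_1/\ln N\to\infty$. Put $\gamma=(\ln N/N_1)^{1/4}$, discard the classes with $N_i<1/\gamma$, and run the procedure with $\varepsilon=24\gamma$. Then $\limsup N_*\rho\le\sigma^2$ for every $\mathbf p$.*

*(b) Otherwise, no estimate with values in $[0,1]$ has both mean tending to $p_1$ for every $\mathbf p\in(0,1)^k$ and variance $O(1/N)$ at $\mathbf p=(\frac12,\dots,\frac12)$.*

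## 4 JUSTIFICATION AND EXTENSIONS

We first give two deterministic conditions that imply efficiency. We then count the octaves in which they can fail.

### 4.1 A CRITERION FOR EFFICIENCY

Let $m_j(y)=v_j(\{i:\delta_i\le y\})$. Call level $j$ *eligible* if $m_j(20x_j)\le2$ and $W_j\ge N_*/2$. Define

$$\beta=\sqrt{N_*}\sum_{j\text{ eligible}}\Bigg[\sum_{i:\,\delta_i\le20x_j}v_j(i)\,\delta_i+\sum_{i:\,\delta_i>20x_j}\frac{2}{\gamma W_j\delta_i}\Bigg].$$

**Lemma 4.1:** *Let $k\ge1$, and let the counts $N_i\ge1/\gamma$ be arbitrary. The procedure is $\varepsilon$-efficient at $\mathbf p$ if*

- **(C1)** $1+m_j(20x_j)\le\frac98\big(1+m_j(x_j/2)\big)$ *for every level $j$, and*
- **(C2)** $\beta\le\sqrt\gamma/8$.

The first condition makes every vote come out correctly, and the second controls the bias.

**Proof:** *Pilot errors.* Put $e_i=q_i-p_i$, and note that $\gamma N_i\le M_i\le2\gamma N_i$. The inequality of [Hoeffding, 1963] gives $\Pr(M_ie_i^2>y)\le2e^{-2y}$ for $y>0$. Hence $E\exp(M_ie_i^2)\le1+\int_0^\infty2e^{-y}dy=3$. By independence and Markov's inequality, the event $G=\{\sum_iM_ie_i^2\le R\}$ satisfies

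$$\Pr(G^c)\le3^ke^{-R}.\tag{1}$$

The fourth central moment of a binomial with $M$ trials is $3M^2s^2+Ms(1-6s)$, where $s\le\frac14$ is the variance of one trial. This is at most $3M^2/16+M/24\le M^2/4$. Writing $\|X\|=(EX^2)^{1/2}$, we therefore have

$$\|e_i^2\|\le\frac1{2M_i}\le\frac1{2\gamma N_i}.\tag{2}$$

Let $B_j=\{i:|e_i|>x_j\}$ and $K_j=\{i:\delta_i\le x_j\}$. On $G$ we have $\sum_iN_ie_i^2\le\gamma H$, so

$$N(B_j)\le\gamma W_j,\qquad v_j(B_j)\le\gamma.\tag{3}$$

In particular $1\notin B_0$, that is, $|q_1-p_1|\le x_0$.

*The votes.* We claim that on $G$, every level reached has $|u_j-p_1|\le4x_j$. This holds for $j=0$. If it holds for $j$, the triangle inequality gives

$$K_j\setminus B_j\subseteq S_j,\qquad\text{and}\qquad|q_i-p_1|\le10x_j\ \text{ for all } i\in S_j.\tag{4}$$

So every $i\in S_j\setminus B_j$ has $\delta_i\le11x_j$. Suppose the procedure does not stop at $j$, and let $m=m_j(x_j/2)$. By (3) and (C1),
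$$1\le v_j(S_j)\le\gamma+m_j(20x_j)\le\gamma+m+(1+m)/8.$$
It follows that

$$m=m_j(x_{j+1})\ge2/3.\tag{5}$$

The set $K_j\setminus B_j$ has weight at least $m-\gamma$. The rest of $S_j$ has weight at most $\gamma+(1+m)/8$, which is strictly smaller by (5). Every $i\in K_j\setminus B_j$ has $|q_i-p_1|\le2x_j$. So the weighted median lies within $2x_j=4x_{j+1}$ of $p_1$, which proves the claim.

*The pooled set.* Still on $G$, let $J\ge1$ be the stopping level. By (5) at level $J-1$, we have $N(K_J)\ge\frac23W_{J-1}=W_J/6$. By (3) and (4), $N(S)\ge N(K_J)-\gamma W_J\ge(1-6\gamma)N(K_J)$. Since $\gamma\le1/24$,

$$N(S)\ge(1-6\gamma)N_*,\qquad N(S)\ge W_J/8.\tag{6}$$

Because $v_J(S)<1$, no weight in $S$ is capped. Thus $N_i=W_Jv_J(i)$ for $i\in S$, and
$$N_*\le N(K_J)\le N(S)+N(B_J)\le(1+\gamma)W_J.$$
This also gives $m_J(x_J)\le1+\gamma$, and then (C1) gives $m_J(20x_J)\le2$. So $J$ is eligible.

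*The bias.* On $G$ let $D=\sum_{i\in S}N_i\delta_i/N(S)$, and off $G$ let $D=0$. If $i\in S$ and $\delta_i>20x_J$, then (4) gives $|e_i|\ge\delta_i/2$, and so $\delta_i\le4e_i^2/\delta_i$. Using (6), and bounding the term for level $J$ by the sum over all eligible levels,

$$D\le8\sum_{j\text{ eligible}}\Bigg[\sum_{\delta_i\le20x_j}v_j(i)\delta_i+\sum_{\delta_i>20x_j}\frac{4N_ie_i^2}{W_j\delta_i}\Bigg].$$

The ranges of summation are not random. Minkowski's inequality, (2) and (C2) give $\sqrt{N_*}\,\|D\|\le8\beta\le\sqrt\gamma$. Therefore $N_*ED^2\le\gamma$ and $ED\le\sqrt{\gamma/N_*}\le\gamma$.

*The risk on $G$.* Condition on a pilot sample in $G$. The $r_i$ are independent of it, so $T_0$ has bias at most $D$ in absolute value. Since $p_i(1-p_i)\le\sigma^2+\delta_i$, its variance is at most
$$\frac{\sum_{i\in S}N_i(\sigma^2+\delta_i)}{(1-2\gamma)N(S)^2}=\frac{\sigma^2+D}{(1-2\gamma)N(S)}\le\frac{(1+12\gamma)(\sigma^2+D)}{N_*}.$$
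Also $|T-p_1|\le|T_0-p_1|$, because $p_1\in[q_1-x_0,q_1+x_0]$. Hence
$$N_*E[(T-p_1)^2;G]\le(1+12\gamma)(\sigma^2+\gamma)+\gamma\le\sigma^2+6\gamma.$$

*The risk off $G$.* We always have $|T-p_1|\le x_0+|e_1|$, so (2) gives $\|(T-p_1)^2\|\le2x_0^2+1/(\gamma N_1)\le3x_0^2$. By Cauchy–Schwarz, (1) and the definition of $R$,
$$N_*E[(T-p_1)^2;G^c]\le\frac{3NR}{\gamma^2N_1}\,3^{k/2}e^{-R/2}=3\gamma\,(Re^{-R/4})\,(\sqrt3/e)^k\le3\gamma,$$
where we used $Re^{-R/4}\le4/e$. In total, $N_*\rho\le\sigma^2+9\gamma\le\sigma^2+\varepsilon$. ∎

### 4.2 COUNTING THE LOST OCTAVES

**Proof of Theorem 3.1:** Fix the design and $\mathbf p$. The set of levels and the quantities $R$, $H$, $v_j(i)$, $m_j(\cdot)$ and $N_*/W_j$ do not depend on $n$. Each $x_j=x_j(n)$ is proportional to $n^{-1/2}$. The rounds $n<1/\gamma$ meet at most $\log(2/\gamma)$ octaves. For all other rounds Lemma 4.1 applies, so it suffices to count failures of its conditions.

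*Failures of (C1).* Fix $j$, and let $F=1+m_j$. This is a nondecreasing function with values in $[1,k+1]$. Let $n_1$ be the first round at which (C1) fails for level $j$, and let $n_{l+1}$ be the first such round that is at least $1600n_l$. Then $20x_j(n_{l+1})\le x_j(n_l)/2$, so
$$F(20x_j(n_l))>\tfrac98F(x_j(n_l)/2)\ge\tfrac98F(20x_j(n_{l+1})).$$
The sequence therefore has at most $\log_{9/8}(k+1)\le6\log(k+1)$ terms. Every failure at this level lies in an interval $[n_l,1600n_l)$, and each such interval meets at most 12 octaves. There are at most $L/2+2$ levels. So (C1) fails in at most $36(L+4)\log(k+1)$ octaves.

*Failures of (C2).* Let $\mathcal N$ be any set of rounds with at most one in each octave. We bound $\sum_{n\in\mathcal N}\beta(n)$. If $z(n)$ is a nonnegative multiple of $\sqrt n$, then, since $1+\sum_{l\ge0}2^{-l/2}<5$,

$$\sum_{n\in\mathcal N:\ z(n)\le20}z(n)\le100,\qquad\sum_{n\in\mathcal N:\ z(n)>20}\frac1{z(n)}\le\frac14.\tag{7}$$

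Fix $j$ and put $z_i=\delta_i/x_j(n)$. When level $j$ is eligible, its contribution to $\beta$ is

$$\sqrt{\frac{HN_*}{W_j}}\Bigg[\sum_{z_i\le20}v_j(i)z_i+\frac2{\gamma H}\sum_{z_i>20}\frac1{z_i}\Bigg].$$

The set $\{i:z_i\le20\}$ shrinks as $n$ grows. At the first round where $j$ is eligible, it has weight at most 2. By (7), the first sum therefore totals at most 200 over the rounds of $\mathcal N$ at which $j$ is eligible. Since $2/(\gamma H)=2\gamma/R\le1/k$, the second term totals at most $1/4$.

Only levels with $W_j\ge N_*/2$ are ever eligible, and over these $\sum_j\sqrt{N_*/W_j}\le2\sqrt2$. Hence
$$\sum_{n\in\mathcal N}\beta(n)\le600\sqrt H.$$
Now let $\mathcal N$ contain one round violating (C2) from each octave that has one. It follows that there are at most $4800\sqrt{H/\gamma}$ such octaves.

The number of lost octaves is thus at most
$$\log(2/\gamma)+36(L+4)\log(k+1)+4800\,\gamma^{-3/2}\sqrt R.$$
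Since $R\le4k+4L+12\ln(1/\gamma)$ and $\sqrt L\le1+L$, this is at most $C_\varepsilon(\sqrt k+L\log k)$. ∎

### 4.3 THE BOUND CANNOT BE IMPROVED

**Proof of Theorem 3.2:** The procedure may be randomized and may know the design. Clipping it to $[0,1]$ cannot increase its risk, so assume that $T\in[0,1]$. For each $n$, the risk is then continuous in $\mathbf p$.

We give two constructions. Each fixes a number $a_0$, and calls round $n$ a *failure* at $\mathbf p$ if $\rho>\lambda/(a_0n)$. Each starts from $(\frac12,\dots,\frac12)$ and modifies $\mathbf p$ in finitely many stages. A stage creates failures in new octaves, by a modification that can be made as small as we please. By continuity, the failures recorded earlier persist, and $\mathbf p$ stays in $(\frac14,\frac34)^k$. The final vector will have $N_*\ge a_0n$, so each failure has $N_*\rho>\lambda$.

We use the following computation. Take $t$ trials with success probability $\theta\in(\frac14,\frac34)$, and put $s=\theta(1-\theta)>1/6$. Let $\ell_\Delta$ be the likelihood ratio of $\theta+\Delta$ to $\theta$. Then

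$$E_\theta[\ell_\Delta\ell_{\Delta'}]=(1+\Delta\Delta'/s)^t\le\exp(t\Delta\Delta'/s).\tag{8}$$

Also, if a likelihood ratio $\ell$ has $E\ell^2\le e^{1/5}<5/4$, then the two distributions have total variation distance at most $\frac12(E\ell^2-1)^{1/2}\le1/4$.

*First construction: many small discrepancies.* Put $h=64\lambda$ and $\alpha=20h/\sqrt k$, and assume $k\ge k_0=(160h)^2$. Take $a_i=1$ for $i\ge2$, any integer $1\le a_1\le k/(60h)$, and $a_0=k/2$. This allows equal counts. It also allows $a_1=\lfloor k/(60h)\rfloor$, for which $L\le\log(1+120h)$. We take $L_0$ at least this large.

We maintain a set $V\ni1$ of classes with a common probability $\theta=p_1$. Initially $V$ contains all classes. In one stage, choose a large $n$ in a new octave, and let $d=\sqrt{h/(kn)}$. Form a random set $A$ by including each member of $V\setminus\{1\}$ independently with probability $\alpha$. Let $\mathbf p^A$ be obtained by adding $d$ to $p_i$ for $i\in V\setminus A$, and subtracting $d(1-\alpha)/\alpha$ for $i\in A$. These changes tend to zero as $n\to\infty$.

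For $i\in V\setminus\{1\}$, the change $\Delta$ satisfies $E\Delta=0$, $E\Delta^2\le d^2/\alpha$ and $|\Delta|\le d/\alpha$. Let $\Delta'$ be an independent copy, and let $y=n\Delta\Delta'/s$. Then
$$Ey=0,\qquad|y|\le6nd^2/\alpha^2\le1,\qquad Ey^2\le(6nd^2/\alpha)^2=0.09/k.$$
Since $e^y\le1+y+y^2$ for $|y|\le1$, we get $Ee^y\le1+0.09/k$.

The mixture over $A$ of the data distributions is a product over classes. By (8), its likelihood ratio $\ell$ to the current distribution has
$$E\ell^2\le(1+0.09/k)^k\exp(6a_1nd^2)\le e^{0.19}.$$
So the two distributions are within $1/4$ in total variation.

If $\Pr_{\mathbf p}(T>\theta+d/2)\ge1/4$, keep $\mathbf p$ and $V$. Otherwise the event $\{T\le\theta+d/2\}$ has probability above $1/2$ under the mixture. By Markov's inequality, $\Pr(|A|>4\alpha k)\le1/4$. So for some $A$ with $|A|\le4\alpha k$, this event has probability at least $1/4$ under $\mathbf p^A$, whose first coordinate is $\theta+d$. Replace $\mathbf p$ by $\mathbf p^A$ and $V$ by $V\setminus A$.

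In either case $\rho\ge d^2/16=2\lambda/(a_0n)$, so $n$ is a failure. A stage removes at most $80h\sqrt k$ classes from $V$. We can therefore run $\lfloor\sqrt k/(160h)\rfloor$ stages and finish with $|V|\ge k/2$, as required.

*Second construction: two groups that class 1 cannot choose between.* Let
$$b=2^{\lfloor\bar L/2\rfloor},\qquad g=\min\{\lfloor\log(k-1)\rfloor,\ \lfloor\bar L/2\rfloor-1\}.$$
For $k\ge3$ and $\bar L\ge8$, we have $g\ge\frac14\min\{\log k,\bar L\}$. Take $a_1=k$, give $2^g$ other *large* classes $a_i=kb$, and give any remaining classes $a_i=1$. Then $N/N_1\le2+2^gb\le2^{\bar L}$. Put $a_0=kb$.

We maintain a set $V$ of large classes whose probability is $\theta=p_1$. Initially $V$ contains all the large classes. In one stage, choose a large power of two $n_0$, and let $d^2=1/(30kn_0)$. Raise the probability of half the classes in $V$ by $d$. Now consider two candidate vectors, one with $p_1=\theta$ and one with $p_1=\theta+d$.

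The candidates differ only in class 1. By (8), their data distributions are within $1/4$ in total variation for every $n\le n_0$. Considering the event $\{T\le\theta+d/2\}$ shows that, for each such $n$, one of the candidates has
$$\rho\ge d^2/16=1/(480kn_0).$$
This is a failure whenever $n>480\lambda n_0/b$.

If $L_0$ is large enough, the interval $(480\lambda n_0/b,\,n_0]$ contains at least $\bar L/4$ powers of two. For large $n_0$, they all lie in new octaves. One candidate fails at no fewer than half of them. Adopt it, and replace $V$ by the half that agrees with its $p_1$. After $g$ stages $V$ still contains a large class, and there are failures in at least $g\bar L/8$ octaves.

*Combining the constructions.* Enlarge $L_0$ so that $L_0\ge\log k_0$. If $k<k_0$, the second construction gives at least $\bar L\log k/32$ octaves, which suffices because $\sqrt k$ is bounded. If $k\ge k_0$ and $\bar L\ge\log k$, use whichever construction gives more. If $k\ge k_0$ and $\bar L<\log k$, then $\bar L\log k=O(\sqrt k)$, and the first construction suffices. ∎

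### 4.4 UNEQUAL RATES OF GROWTH

**Proof of Theorem 3.3:** (a) We have $\gamma\to0$, and $1/\gamma\le N_1^{1/4}$ for $N\ge3$. So class 1 is kept, and only $o(N_1)$ observations are discarded. This changes $N_*$ by a factor $1-o(1)$.

For the remaining classes $R=O(\ln N)$, so $x_0^2=O(\gamma^2)\to0$. Eventually every nonzero $\delta_i$ exceeds $20x_0$. Then (C1) holds, and the first inner sum in $\beta$ vanishes. Since $\sum_{j:\,W_j\ge N_*/2}1/W_j\le3/N_*$,
$$\beta=O\big(1/(\gamma\sqrt{N_1})\big)=O(\gamma).$$
So (C2) eventually holds too, and Lemma 4.1 gives the result.

(b) Along a subsequence, $N_1\le c\ln N$ for some $c\ge1$. Let $\mathbf p=(\frac12,\dots,\frac12)$, and obtain $\mathbf p'$ by raising $p_1$ by $d=1/(4c)$. The likelihood ratio of $\mathbf p'$ to $\mathbf p$ is at most $(1+2d)^{N_1}\le\sqrt N$.

If $T$ had both properties, Chebyshev's inequality would give $\Pr_{\mathbf p}(T>\frac12+\frac d2)=O(1/N)$. The same event would then have probability $O(N^{-1/2})$ under $\mathbf p'$ along the subsequence. So the mean of $T$ under $\mathbf p'$ could not tend to $\frac12+d$. ∎

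### 4.5 EXTENSIONS

- **Several attributes.** Let each combination of attribute values be a class. The benchmark then pools at least as much data as ignoring any set of irrelevant attributes would. This includes attributes that are irrelevant only in the present context.

- **Vanishing tolerance.** Given any $f(n)\to\infty$, use $\varepsilon=1/t(n)$ in round $n$. Let the integer $t(n)$ increase to infinity so slowly that $\sum_{t\le t(n)}C_{1/t}\le f(n)$ for large $n$. Apply Theorem 3.1 to each tolerance in turn. For all large $n$ and all $\mathbf p$, at most $f(n)(\sqrt k+L\log k)$ octaves are lost up to round $n$.

## 5 COMPARISON TO OTHER WORK

Pooling after a preliminary test goes back to [Bancroft, 1944; Mosteller, 1948]. Our starting point is [Grove and Koller, 1991]. Their procedure has no bound like Theorem 3.1. With equal counts and $p_1=p_2\ne p_3$, their own Theorem 3.2 gives $\liminf N_*\rho\ge2\sigma^2$, so it loses infinitely many octaves when $\varepsilon<\sigma^2$. They use the same data for testing and for estimation, whereas we set aside a pilot sample. Its cost is included in all our bounds.

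Penalized methods for merging the levels of a categorical variable can exploit partial agreement [Bondell and Reich, 2009; Stokell et al., 2021]. The latter paper recovers the informed least squares estimate in the one-variable problem, under a separation condition that is optimal up to constants. Such a condition excludes the sample sizes at which some difference is too small to detect, and these can fill arbitrarily many octaves. Our result needs neither separation nor recovery of the correct classes.

Another line of work asks how *large* the loss can be at a given sample size. [Leeb and Pötscher, 2008] show that estimators which consistently find zero coefficients have unbounded worst-case scaled risk. [Armstrong et al., 2023] study optimal compromises between restricted and unrestricted estimates. The closest recent work is [Chakraborty and Maity, 2026], which compares estimators with an oracle that knows bounds on the biases. For a scalar parameter and a fixed number (at least two) of equally large auxiliary samples, they show that the best worst-case risk ratio has order $\max\{N_2/N_1,1\}$. Our theorems determine how *long* such losses can last at any one parameter, and show that outside those periods the risk is within $\varepsilon/N_*$ of the benchmark. We know of no earlier bound of this kind.

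Several ingredients are borrowed. A single stage of our second lower bound is a two-source confusion like that of Chakraborty and Maity. A single stage of the first is a standard moment-matching mixture argument, of the kind used for estimating a null distribution [Cai and Jin, 2010]. The proof of Theorem 3.3(b) is a change of measure in the manner of [Brown and Low, 1996]. Weighted medians are used to guard against invalid sources in [Bowden et al., 2016], and comparison across scales is in the spirit of [Lepski, 1990]. The idea of counting failures rather than asking when they end, and the halving argument behind the factor $\log k$, come from mistake-bound learning [Littlestone, 1988].

## 6 CONCLUSION

An agent that does not know which observations are relevant can match one that does, to any fixed tolerance, in all but $O(\sqrt k+L\log k)$ doublings of its experience. The bound holds for all probabilities, and its order is optimal for $k\ge3$ and $L$ above a constant. The term $\sqrt k$ comes from small discrepancies hidden among many classes. The term $L\log k$ comes from large groups of data between which the agent's own class cannot yet decide.

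Our constants are large, and we have not determined the best dependence on $\varepsilon$, or the best dependence on $L$ when $k=2$. The count of octaves assumes fixed proportions, although Lemma 4.1 and Theorem 3.3 do not.
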